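# Phase diagrams of replica formulas: Cantor sets of transitions, and first order transitions without a hard phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica formulas are now proven for rank-one matrix and tensor estimation and for Gaussian random linear estimation. They are usually read through a simple picture: a few thresholds, and a hard phase next to each first order transition. We show that this picture fails once the prior may have unbounded support, even if all its moments are finite. For matrices and tensors with such priors we classify the phase diagrams. Up to an increasing change of the noise variable, the points where the mutual information is not smooth can form any compact nowhere dense set, the first order transitions can form any countable subset of it, and nothing else occurs. Each diagram is realised by a non-centred prior for which the state evolution of message passing reaches a global minimum of the potential at every noise level. In particular, the optimal error can jump although there is no metastable state and no hard phase. The same examples exist for random linear estimation at suitable small measurement rates.

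## 1 Introduction

The replica symmetric predictions for several high-dimensional inference problems have become theorems. The first proofs for general priors needed information on the shape of the potential, namely at most three stationary points [2, 3] or a single-crossing property [4]. The cavity method removed this restriction for matrices and tensors [5, 6]. The adaptive interpolation method of Barbier and Macris [1] treats matrices, tensors and random linear estimation together, with no assumption on the stationary points. It is written for priors of bounded support, a hypothesis which its authors regard as a convenience. The formulas do indeed hold under moment conditions [5, 6, 7].

These formulas matter mostly because of what one reads from them. The singularities of the mutual information are the information theoretic thresholds. A first order transition is explained by two competing minima of the potential, and the metastable one traps message passing algorithms in a *hard phase*. See [1, Introduction and Remark 1], [6, 7], and the typology in [8]. For a general prior little of this picture is proven. Concavity shows that there are at most countably many first order transitions [5]. We know of no earlier result describing which sets of transitions occur, or deciding whether a first order transition forces a hard phase.

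In this paper we answer both questions for priors with finite moments of all orders. For matrices and tensors, the topological constraints that follow from concavity, Sard's theorem and the behaviour at extreme noise levels turn out to be the only ones. For instance, the singular points can form a Cantor set in which the first order transitions are dense. Moreover every possible diagram occurs with no hard phase at any noise level. Bounded priors can have neither a Cantor set of transitions nor a first order transition without a hard phase. So the support hypothesis of [1] can be dropped from the formula, but not from its usual interpretation.

Our priors are far from those used in practice. They have one dominant atom and a very sparse remainder, and the jumps that we produce are tiny. For matrices and tensors they have non-zero mean. For random linear estimation the measurement rate is an output of the construction.

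Roughly speaking, we prescribe the fixed point equation exactly on an interval and keep it monotone elsewhere. A sparse prior does this approximately. Here we use the known fact that a rare large value contributes almost a step function to the scalar minimum mean-square error (MMSE) [9, 10]. We then remove the error with infinitely many three-point clusters placed far apart. The key observation is that signed mixtures of their MMSE curves produce an oscillation of frequency $k$ at a cost of only $e^{O(\sqrt k)}$. This is cheap enough to synthesise functions of compact support.

There are related ideas elsewhere. Flattening a potential in order to close an algorithmic gap is the principle of curve matching in coding theory, where one designs a high-dimensional code [11]. Here the prior is a fixed scalar law and the flatness is exact. Wild phase diagrams are known for lattice and symbolic systems when the interaction is free [12, 13], while here the interaction is fixed. Guo, Wu, Shamai and Verdú [14] proved that the scalar MMSE is always smooth at positive signal-to-noise ratio, and analytic under extra conditions. Recent work studies its analyticity at zero signal-to-noise ratio [15] and shows that it need not determine the prior [16]. We do not use these last two results.

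The paper is organised as follows. Section 2 states the results and reduces them to a statement about the scalar channel (Theorem 2). Section 3 constructs the prior from two propositions. These are proven in Sections 5 and 6, using the estimates of Section 4.

## 2 Phase diagrams of the replica formulas

Throughout, $Z$ is a standard Gaussian variable and $\varphi$ is its density. The letters $c,C$ denote positive absolute constants. A prior $P_0$ is *admissible* if it is not a point mass and all its moments are finite. Countable sets may be finite or empty.

### 2.1 Setting and main results

Let $S_1,\dots,S_n$ be i.i.d. with admissible law $P_0$. We consider the models of [1], with Gaussian noise of variance $\Delta$.

* In *tensor estimation* of order $p\ge2$, one observes noisy versions of $\sqrt{(p-1)!/n^{p-1}}\,S_{i_1}\cdots S_{i_p}$ for $i_1\le\dots\le i_p$. Matrix estimation is the case $p=2$.
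* In *random linear estimation* (RLE), one observes $\alpha n$ noisy linear combinations of the $S_i$, with known i.i.d. $\mathcal N(0,1/n)$ coefficients.

Let $\iota(\Delta)$ be the limit of the mutual information per component. For $S\sim P_0$ put $s_2=\mathbb E S^2$. Let $\mathcal I(r)$ and $M(r)$ be the mutual information and the MMSE of the scalar channel $Y=\sqrt r\,S+Z$. By [14], $M$ is smooth on $[0,\infty)$ and

$$
\mathcal I'=\tfrac12M,\qquad M\le 1/r,\qquad -M'=\mathbb E[\operatorname{Var}(S|Y)^2]. \tag{1}
$$

Jensen's inequality then gives $-M'\le\min(\mathbb ES^4,\,3/r^2)$.

The replica formula states that $\iota(\Delta)=\min_r\Phi(r;\Delta)$, where

$$
\begin{aligned}
\Phi&=\mathcal I(r)-\frac{rs_2}{2}+\frac{\Delta^a r^{1+a}}{2(1+a)}+\frac{s_2^p}{2p\Delta},\quad a=\frac1{p-1},\ \ r\ge0 &&\text{(tensors)},\\
\Phi&=\mathcal I(r)+\frac12\Big(\alpha\ln\frac{\alpha}{r\Delta}+r\Delta-\alpha\Big),\quad r>0&&\text{(RLE)}.
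\end{aligned}
$$

These are Theorems 1–3 of [1], in the variables $r=m^{p-1}/\Delta$ and $r=\alpha/(\Delta+E)$. For admissible priors the tensor formula is [6, Theorem 1], since the entries with repeated indices change the total mutual information by $O(1)$. For RLE, [7, Theorem 1] gives

$$
\iota=\inf_{E\in[0,s_2]}\ \sup_{r\ge0}\Big\{\mathcal I(r)+\frac\alpha2\ln\Big(1+\frac E\Delta\Big)-\frac{rE}2\Big\}.
$$

The supremum of the bracket over $E>-\Delta$ is $\Phi(r;\Delta)$. The choices $E=M(r)$ and $r=\alpha/(\Delta+E)$ give the two inequalities showing that $\iota=\min\Phi$.

In both models

$$
\partial_r\Phi=\tfrac12\,w(r)\,\big(\tau-\Lambda(r)\big), \tag{2}
$$

with the following notation. We call $\Lambda$ the *fixed point curve*.

| | $a$ | $w(r)$ | $\tau$ | $\Lambda(r)$ | state evolution map |
|---|---|---|---|---|---|
| tensors | $1/(p-1)$ | $r^a$ | $\Delta^a$ | $(s_2-M(r))/r^a$ | $r\mapsto(s_2-M(r))^{p-1}/\Delta$ |
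| RLE | $-1$ | $1$ | $\Delta$ | $\alpha/r-M(r)$ | $r\mapsto\alpha/(\Delta+M(r))$ |

The last column is the state evolution of approximate message passing [6, 7]. This map is continuous, bounded and non-decreasing, and it moves $r>0$ in the direction of the sign of $\Lambda(r)-\tau$. Its iterates therefore converge. Following [6], we call $\Delta$ *hard* if, for all small enough positive starting points, the limit does not minimise $\Phi(\cdot\,;\Delta)$.

Let $\Sigma$ be the set of $\Delta>0$ having no neighbourhood on which $\iota$ is $C^\infty$. Let $\Sigma_1\subset\Sigma$ be the set of *first order transitions*, where $\iota$ is not differentiable. By the I-MMSE relation, these are the noise levels at which the optimal error on the noiseless observations jumps.

**Proposition 1 (Constraints on the phase diagram).** *Let $P_0$ be admissible.*

1. *The set $\Sigma_1$ is countable. The set $\Sigma$ is closed in $(0,\infty)$ and has Hausdorff dimension zero, so it is nowhere dense. For tensors it is compact.*
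2. *If $P_0$ has bounded support, then $\Sigma$ is countable and every point of $\Sigma_1$ is the upper end of an open interval of hard noise levels.*

Our main result is a converse to the first part. It also shows that the second part does not extend to admissible priors.

**Theorem 1 (All phase diagrams occur, without a hard phase).** *Consider tensor estimation of any fixed order $p\ge2$, or RLE. Let $K\subset\mathbb R$ be compact and nowhere dense, and let $K_1\subset K$ be countable. There exist an admissible prior, a rate $\alpha>0$ in the case of RLE, and an increasing homeomorphism $\Xi:\mathbb R\to(0,\infty)$ such that*

$$\Sigma=\Xi(K),\qquad \Sigma_1=\Xi(K_1).$$

*For every $\Delta>0$, all stationary points of $\Phi(\cdot\,;\Delta)$ are global minimisers, and state evolution converges to a minimiser from every starting point. The minimisers form a non-degenerate interval if $\Delta\in\Sigma_1$, and a single point otherwise.*

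**Remark 1 (Two examples).** With $K=K_1$ a single point, the model has one first order transition, is smooth elsewhere, and has no metastable state. With $K$ a Cantor set and $K_1$ dense in $K$, there are uncountably many transitions and each is a limit of first order ones.

**Remark 2 (Smoothness and analyticity).** Points of $\Sigma$ are non-analyticity points, so they are phase transitions in the sense of [1]. For our priors we claim smoothness off $\Sigma$, not analyticity.

Theorem 1 comes from a more precise statement. Put $J=[\frac12,2]$, and for a function $g$ on $J$ define

$$
\|g\|=\inf\Big\{\sum_{k\in\mathbb Z}|c_k|e^{|k|^{2/3}}\ :\ g(r)=\sum_k c_ke^{ikr}\text{ on }J\Big\}.
$$

This norm is complete and submultiplicative, and it controls every derivative. Call $g$ *Gevrey* if $|g^{(j)}|\le A^{j+1}j!^{5/4}$ for some $A$ and all $j$. Gevrey functions on $\mathbb R$ have finite norm (Lemma 1). An example is the bump equal to $\exp(-(s(1-s))^{-4})$ on $(0,1)$ and to zero elsewhere.

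**Theorem 2 (Prescribing the fixed point curve).** *Fix one of the models. There is a non-degenerate closed interval $I\subset(\frac12,2)$ with the following property. Let $h$ be a real function on $J$ with $\|h\|<\infty$ and $h'\le0$ on $J\setminus I$. Then there exist an admissible prior, a rate $\alpha>0$ in the case of RLE, and $\tau_0,\varepsilon>0$ such that*

$$\Lambda=\tau_0+\varepsilon h\ \text{ on } I,\qquad \Lambda'<0\ \text{ on }(0,\infty)\setminus I.$$

*Moreover $\Lambda(0^+)=\infty$ and $\Lambda(\infty)=0$.*

### 2.2 Proof of Proposition 1

We can write $\Phi=\tau\Omega(r)+\Phi_1(r)+\Phi_2(\Delta)$, with $\Omega'=w/2>0$ and $\Phi_2$ analytic. So $\iota-\Phi_2$ is concave in $\tau$, and its one-sided derivatives are the values of $\Omega$ at the smallest and largest minimisers. It follows that the minimisers are non-increasing in $\tau$, that $\Delta\in\Sigma_1$ exactly when the minimiser is not unique, and that $\Sigma_1$ is countable.

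If the minimiser $r_*$ is unique and positive and $\Lambda'(r_*)\ne0$, the implicit function theorem gives $\Delta\notin\Sigma$. If $0$ is a minimiser for some $\tau$, it is the only one for all larger $\tau$, and $\iota$ is smooth there. Hence, up to a countable set, every $\tau$ corresponding to a point of $\Sigma$ is a critical value of $\Lambda$. The critical values of a $C^\infty$ function of one variable have Hausdorff dimension zero [17, Theorem 3.4.3].

For tensors, $r^{1+a}\Lambda'=-rM'-a(s_2-M)$, which is negative for large $r$. The minimisers tend to infinity as $\tau\to0$, because $\Phi_1$ is strictly decreasing. So $\Sigma$ is bounded away from zero. If $\mathbb ES\neq0$, then $\Lambda'<0$ near $0$, and the minimisers are positive and tend to $0$ as $\tau\to\infty$. If $\mathbb ES=0$, then $s_2-M\le\min(s_2,\,r\,\mathbb ES^4)$, so $\Lambda$ is bounded and the minimiser is $0$ for large $\tau$. In both cases $\Sigma$ is bounded above.

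Now let $P_0$ have bounded support. By Lemma 2(ii) below and scaling, $\Lambda$ is analytic on $(0,\infty)$. It is not constant, so it has countably many critical points and $\Sigma$ is countable.

Let $r_-<r_+$ be the extreme minimisers at a first order transition $\tau_c$. By (2), $\int_{r_-}^{r_+}w\,(\tau_c-\Lambda)=0$, so $\Lambda(r_1)<\tau_c$ for some $r_1\in(r_-,r_+)$. For $\tau$ slightly below $\tau_c$, state evolution started below $r_1$ stays below $r_1$, while all minimisers are at least $r_+$. ∎

### 2.3 Proof of Theorem 1 from Theorem 2

Take an interval $[x_-,x_+]$ containing $K$ in its interior. Inserting an interval of length $2^{-j}$ at the $j$-th point of $K_1$ gives a continuous non-increasing surjection $\gamma:I\to[x_-,x_+]$ whose fibre over $x$ is non-degenerate exactly when $x\in K_1$. Put $\mathcal F=\gamma^{-1}(K)$.

For each component of $(0,3)\setminus\mathcal F$, take a primitive $h_j$ of a non-negative Gevrey bump that is positive exactly on this component. Let $h=-\sum_j2^{-j}h_j/\|h_j\|$. Then $\|h\|<\infty$, $h'\le0$, and $h'$ vanishes exactly on $\mathcal F$. Theorem 2 gives a prior for which $\Lambda$ is non-increasing from $\infty$ to $0$ and $\{\Lambda'=0\}=\mathcal F$.

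By (2), the stationary points and the minimisers both form the set $\Lambda^{-1}(\tau)$. This is also the set of fixed points of state evolution.

Two points $r<r'$ of $I$ have the same image under $\Lambda$ exactly when $\gamma([r,r'])\subset K$. Since $K$ contains no interval, this means $\gamma(r)=\gamma(r')$. Thus $\Lambda=\Xi_0\circ\gamma$ on $I$, where $\Xi_0$ is an increasing homeomorphism between intervals. The minimiser is non-unique exactly for $\tau\in\Xi_0(K_1)$.

For $\tau\notin\Xi_0(K)=\Lambda(\mathcal F)$, the implicit function theorem gives smoothness. Near $\tau\in\Lambda(\mathcal F)$ the function $\iota$ cannot be $C^2$. Otherwise the minimiser $r_*(\tau)$ would be unique and differentiable, and $\Lambda'(r_*)r_*'=1$ would contradict $\Lambda'(r_*)=0$. It remains to extend $\Xi_0$ to $\mathbb R$ and to pass from $\tau$ to $\Delta$. ∎

## 3 Construction of the prior: Proof of Theorem 2

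We work with finite positive measures $P$ of any mass $|P|$. Let $M_P$ be $|P|$ times the MMSE of $P/|P|$, that is,

$$M_P(r)=\inf_{\hat x}\int P(dx)\,\mathbb E\big(x-\hat x(\sqrt r\,x+Z)\big)^2 .$$

It is superadditive in $P$ and invariant under translations of $P$. Put $J'=[\frac14,3]$, and let $J'_\delta$ be its open $\delta$-neighbourhood in $\mathbb C$.

### 3.1 The sparse base

Let $N$ be a large even integer; $o(1)$ refers to $N\to\infty$. Set

$$\eta=10^{-4N},\qquad\lambda=\eta^{-24},\qquad\mu=e^{-\lambda^2/2},\qquad\kappa=\tfrac12\lambda^3\mu .$$

For $\theta=(\theta_0,\dots,\theta_{N-1})\in\mathbb R^N$ with $\sum_j|\theta_j|\le\frac14$, define

$$
\Theta(\sigma)=-\tfrac14\sigma^N+\sum_{j<N}\theta_j\sigma^j,\qquad
u(x)=(x+\eta)^{-3-2a}e^{-\eta x}\Big(1+\Theta\Big(\frac{x^2-1}{x^2+1}\Big)\Big).
$$

The *base* is the positive measure $B=\delta_0+\mu\,u(s/\lambda)\mathbf 1_{s>0}\,ds$. All its moments are finite.

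A rare value $s=\lambda x$ is missed by the optimal estimator roughly when $x<r^{-1/2}$. This suggests that $M_B\approx\kappa T$, where

$$
T(r)=2\int_0^{r^{-1/2}}x^2u(x)\,dx,\qquad T'(r)=-r^{a-1}\,\omega(r)\,\big(1+\Theta(\sigma)\big). \tag{3}
$$

Here and below $\sigma=(1-r)/(1+r)$ and $\omega(r)=(1+\eta\sqrt r)^{-3-2a}e^{-\eta/\sqrt r}$.

**Proposition 2 (MMSE of the base).** *For $N$ large, uniformly in $\theta$:*

*(a) $M_B$ is holomorphic on $J'_{1/50}$, depends continuously on $\theta$, and satisfies $|M_B/\kappa-T|\le\eta$ there. For all real $r>0$,*
$$|M_B'/\kappa-T'|\le\eta(1+r)^{-2}.$$

*(b) If $P$ is supported in $(-\infty,-1]$ and $\int(1+x^4)\,dP\le\kappa\lambda^{-100}$, then for all $r>0$,*
$$M_{B+P}'\ge M_B'-\kappa\eta(1+r)^{-2}.$$

*(c) Let $L\ge1$. If $P$ is finitely supported in $(-\infty,0)$, has mass at most $\frac18$, and all its atoms have mass at least $e^{-L}$, then $M_{B+P}$ is holomorphic and bounded by $C$ on $J'_{c/L}$.*

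### 3.2 Exact corrections

Adding mass can only increase $M_P$. The next proposition says that, once a small multiple of $1/r$ is allowed for, corrections of either sign can be made exactly.

**Proposition 3 (Exact corrections).** *There are absolute constants $c_0,\ell_0>0$ such that the following holds. Let $B$ be as in Proposition 2, let $\ell\ge\ell_0$, and let $g$ be real with $\|g\|\le c_0e^{-\ell}$. Then there is a positive measure $P$ on $(-\infty,-1]$, with all moments finite, such that*

$$
M_{B+P}=M_B+\frac{e^{-\ell}}r+g\ \text{ on }J,\qquad\int(1+x^4)\,dP\le\ell^{600}e^{-\ell}.
$$

We will use it with $e^{-\ell}=\kappa\lambda^{-1300}$. Then $\ell\le\lambda^2$, so $P$ satisfies the hypothesis of Proposition 2(b).

### 3.3 Choice of the parameters

Define $D(r)=M_B(r)/\kappa+\lambda^{-1300}/r+r^a/a$. We choose $\theta$ so that $D$ is very flat at $r=1$. By (3), Proposition 2(a) and Cauchy's estimate,

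$$r^{1-a}D'(r)=-\Theta(\sigma)+\mathcal E(\sigma),\qquad|\mathcal E|\le C\eta\quad\text{for }r\in J'_{1/100}.$$

This region contains the disc $|\sigma|\le1/400$. So the Taylor coefficients $\mathcal E_j$ at $\sigma=0$ satisfy $|\mathcal E_j|\le C\eta\,400^j$. They are real and continuous in $\theta$. Brouwer's theorem gives a $\theta$ with $\theta_j=\mathcal E_j$ for all $j<N$, and then $\sum_j|\theta_j|\le C\,25^{-N}$. We fix this $\theta$.

The remainder $\mathcal E-\sum_{j<N}\mathcal E_j\sigma^j$ has modulus at most $C\eta(800|\sigma|)^N$. For $|\sigma|\le1/800$ this follows by summing the tail of the series, and otherwise by bounding each term. Since $\eta\,800^N\to0$,

$$
r^{1-a}D'(r)=\big(\tfrac14+o(1)\big)\sigma^N\quad\text{uniformly on }J'_{1/100}. \tag{4}
$$

Put $D_0=D-D(1)$. We record three consequences of (4).

* On $J$, $D_0$ has the sign of $r-1$. Also $D_0(2)=o(3^{-N})$.
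* For $\delta\le10^{-3}$, we have $|D_0|\le\delta^N$ on the complex disc $|r-1|\le\delta$.
* On $J\setminus\{1\}$, we have $(D_0/w)'>0$.

The last one is immediate for RLE, and for tensors when $r<1$. For tensors and $1<r\le2$, compare $aD_0\le(\frac14+o(1))\sigma^N(r^a-1)$ with $rD_0'=(\frac14+o(1))\sigma^Nr^a$.

### 3.4 The final prior

Since $\lambda$ is exponential in $N$, we can fix an absolute constant $\delta\le10^{-3}$ with $\delta^N=o(\lambda^{-1300})$. Let $I=[1-\frac\delta4,1+\frac\delta4]$. Fix a Gevrey function $0\le\chi\le1$ that is supported in $|r-1|\le\delta/2$, equals $1$ exactly on $I$, and is monotone on each side of $I$. The proof of Lemma 1, with $\chi$ as the cutoff, gives $\|\chi D_0\|\le C\delta^N$.

Take $N$ large and then $\varepsilon_1>0$ small. Proposition 3 applies to $g=-\kappa(\chi D_0+\varepsilon_1wh)$. Let $Q=B+P$ be the resulting measure, and for $r>0$ put

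$$\widetilde D(r)=M_Q(r)/\kappa+r^a/a-D(1).$$

On $J$ we have the exact identity

$$
\widetilde D/w=(1-\chi)\,D_0/w-\varepsilon_1h. \tag{5}
$$

Because $-\chi'D_0\ge0$, this gives $(\widetilde D/w)'>0$ on $J\setminus I$. For small $\varepsilon_1$ it also gives $\widetilde D(\frac12)<0<\widetilde D(2)$.

We now show that $(\widetilde D/w)'>0$ outside $J$ as well. Put $D_T=T+r^a/a-D(1)$. By (3), $D_T'=r^{a-1}\psi$ with $\psi=1-\omega\,(1+\Theta(\sigma))$. Proposition 2(a,b) and an integration from $r$ to $\infty$ give

$$
\widetilde D'\ge D_T'-2\eta(1+r)^{-2},\qquad\widetilde D\le D_T+2\eta. \tag{6}
$$

For $r\notin(\frac12,2)$ we have $|\sigma|\ge\frac13$ and $0<\omega\le1$, so $\psi\ge-\Theta(\sigma)\ge3^{-N}/5$. Since $r^{a-1}\ge(1+r)^{-2}$, it follows that $\widetilde D'>0$ there. This settles RLE. It also settles tensors for $r\le\frac12$, where $\widetilde D<0$.

For tensors and $r\ge2$ we need $r\widetilde D'-a\widetilde D>0$. On this range $\omega$ decreases, because $(3+2a)r>1+\eta\sqrt r$. The function $\Theta(\sigma)$ also decreases in $r$, because $\Theta'=-\frac N4\sigma^{N-1}+O(N25^{-N})>0$ for $-1<\sigma\le-\frac13$. Hence

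$$(rD_T'-aD_T)'=r^a\psi'\ge0 .$$

At $r=2$ we have $rD_T'\ge3^{-N}/5$ and $D_T=D_0+O(\eta)=o(3^{-N})$. By (6), $r\widetilde D'-a\widetilde D\ge3^{-N}/6-4\eta>0$ for all $r\ge2$.

It remains to normalise. For tensors, $\widetilde D(0^+)<0$ says that the variance of $Q/|Q|$ is smaller than $\kappa D(1)/|Q|$. Let $P_0$ be a translate of $Q/|Q|$ with second moment $s_2=\kappa D(1)/|Q|$. Its mean is non-zero. For RLE take $P_0=Q/|Q|$ and $\alpha=\kappa/|Q|$. In both cases

$$
\Lambda=\tau_0-\frac{\kappa}{|Q|}\,\frac{\widetilde D}{w},
$$

with $\tau_0=\kappa/(a|Q|)$ for tensors and $\tau_0=-\kappa D(1)/|Q|$ for RLE. The latter is positive because $-D(1)=\widetilde D(\infty)>0$.

By (5), $\Lambda=\tau_0+\varepsilon h$ on $I$ with $\varepsilon=\kappa\varepsilon_1/|Q|$, and we have shown that $\Lambda'<0$ elsewhere. The limits at $0$ and $\infty$ follow from the definition of $\Lambda$. ∎

## 4 Three estimates

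Fix a Gevrey function $\chi_0$ supported in $J'$ and equal to $1$ on $J$. Let $\hat g_k$ be the Fourier coefficients of $\chi_0g$ on $\mathbb R/2\pi\mathbb Z$.

**Lemma 1 (From holomorphic bounds to the norm).** *Gevrey functions have finite norm. If $g$ is holomorphic on $J'_\delta$ with $\delta\le\frac18$, and if $|g|\le A$ there and $|g|\le A'$ on $J'$, then*

$$\|g\|\le\sum_k|\hat g_k|e^{|k|^{2/3}}\le\sqrt{AA'}\,e^{C\delta^{-4}}.$$

*For $k_0\ge C\delta^{-6}$, the terms with $|k|>k_0$ add up to at most $CA\exp(-k_0^{2/3}/2)$.*

*Proof.* Cauchy's estimate and the Leibniz rule give $|(\chi_0g)^{(j)}|\le CA(C/\delta)^jj!^{5/4}$. Integrating by parts $j$ times and optimising over $j$ yields $|\hat g_k|\le CAe^{-c(\delta|k|)^{4/5}}$. The same computation applies to a Gevrey function $g$.

Now take the geometric mean with the bound $|\hat g_k|\le CA'$. To sum over $k$, note that $c(\delta|k|)^{4/5}\ge4|k|^{2/3}$ once $|k|\ge C\delta^{-6}$. ∎

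In terms of $y=Y/\sqrt r$, we have

$$
M_P=\int\Big(f_2-\frac{f_1^2}{f_0}\Big)dy,\qquad f_j(y)=\sqrt{\frac r{2\pi}}\int(x-y)^je^{-r(x-y)^2/2}P(dx). \tag{7}
$$

For complex $r$, a bar over such an integral means that the integrand and prefactor are replaced by their moduli. By Cauchy–Schwarz,

$$
|f_0|\ge\tfrac14\bar f_0\quad\Longrightarrow\quad|f_2-f_1^2/f_0|\le5\bar f_2. \tag{8}
$$

**Lemma 2 (Complex signal-to-noise ratios).** *Let $|P|\le2$ and $L,b\ge1$.*

*(i) Suppose that for every $y$ in an interval, one of the points of the support of $P$ closest to $y$ is an atom of mass at least $e^{-L}$. Then the integral (7) over this interval is holomorphic and bounded by $C$ on $J'_{c/L}$.*

*(ii) If $P$ is supported in $[-b,b]$, then $M_P$ is holomorphic and bounded by $e^{Cb^2}$ on $J'_{c/b^2}$.*

*Proof.* (i) Let $d$ be the distance from $y$ to the support. We have $\operatorname{Re}r\ge\frac18$. So the points with $(x-y)^2>d^2+64L$ carry at most a fraction $2e^{-3L}<\frac1{10}$ of $\bar f_0$. For small $c$, the other terms have phases within $\pi/3$ of a common value. Therefore $|f_0|\ge(\frac9{20}-\frac1{10})\bar f_0$. We conclude by (8), since $\int\bar f_2\,dy\le C$.

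(ii) With $\mathcal Z(t)=\int e^{tx-rx^2/2}P(dx)$,

$$M_P=\int x^2dP-\int\frac{e^{-t^2/2r}}{\sqrt{2\pi r}}\,\frac{\mathcal Z'(t)^2}{\mathcal Z(t)}\,dt .$$

All phases in $\mathcal Z$ are at most $\pi/3$ in modulus, so $|\mathcal Z'^2/\mathcal Z|\le4b^2e^{b|t|}$. ∎

**Lemma 3 (Distant measures).** *Let $P,P'$ have mass at most $2$ and lie on opposite sides of an interval of length $d$. Then on $J'$,*
$$0\le M_{P+P'}-M_P-M_{P'}\le Ce^{-cd^2}.$$

*Proof.* Let $f,f'$ be the two output densities in the variable $y$, and $m,m'$ the two posterior means. By the law of total variance, the difference equals

$$\int\frac{ff'}{f+f'}(m-m')^2\le2\int\min(f,f')\big[(m-y)^2+(m'-y)^2\big].$$

Jensen's inequality gives $\int f\,(m-y)^4\le6/r^2$, and likewise for $P'$. Splitting at the middle of the gap gives $\int\min(f,f')\le4e^{-rd^2/8}$. Now apply Cauchy–Schwarz. ∎

## 5 The sparse base: Proof of Proposition 2

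### Proof of (a)

Let $r$ belong to $\mathcal D=J'_{1/50}\cup\{|r|>\eta^4,\ |\arg r|<\eta^2\}$. We use the variables $t=\sqrt r\,s$ and $\zeta=Y$, and keep them real when $r$ is complex. Put $u_r(t)=r^{-1/2}u\big(t/(\lambda\sqrt r)\big)$. Then (7) becomes

$$
rM_B=\int\Big(f_2-\frac{f_1^2}{f_0}\Big)d\zeta,\qquad f_j(\zeta)=(-\zeta)^j\varphi(\zeta)+\mu\int_0^\infty(t-\zeta)^j\varphi(\zeta-t)u_r(t)\,dt, \tag{9}
$$

and (8) still holds. On the rays where $u$ is evaluated we have $|\Theta|\le\frac12$, $|u(x)|\le2\eta^{-5}e^{-\eta|x|/2}$ and $|u'/u|\le C/\eta$. Hence

$$
A:=\sup|u_r|\le2\eta^{-7},\qquad\int|u_r|\le C\lambda\eta^{-6},\qquad|u_r'/u_r|\le C\eta^{-3}/\lambda=o(1).
$$

We first show that

$$|f_0|\ge\tfrac14\bar f_0\quad\text{for all }\zeta\in\mathbb R. \tag{10}$$

Let $\lambda_r=2\lambda(1+|r|^{1/2})$. For $t\le2\lambda_r$ we have
$$|\arg u_r(t)|\le3|\arg r|+\pi/6+C\eta<\pi/3 .$$
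If $\zeta\le\lambda_r$ and $t>2\lambda_r$, then $\varphi(\zeta-t)\le\varphi(\zeta)$, so these $t$ contribute $o(\varphi(\zeta))$ to $\bar f_0$. This gives $\operatorname{Re}f_0\ge(\frac12-o(1))\bar f_0$ for $\zeta\le\lambda_r$.

If $\zeta>\lambda_r$, then $\varphi(\zeta)\le\mu e^{-3\zeta^2/8}$ and $|u_r(\zeta)|\ge\frac12|r|^{-1/2}e^{-\zeta}\ge e^{-\zeta}/\zeta$. So the atom is negligible. As $u_r$ varies slowly, $f_0=(1+o(1))\mu u_r(\zeta)$ and $\bar f_0=(1+o(1))\mu|u_r(\zeta)|$. This proves (10). Holomorphy in $r$ and continuity in $\theta$ follow by dominated convergence.

We now evaluate (9). By (8), the range $\zeta>\lambda$ contributes at most

$$5\int_\lambda^\infty\zeta^2\varphi+5\mu\int|u_r|\le C\mu\lambda\eta^{-6}.$$

For $\zeta\le\lambda$ write the integrand as $\mu U_2-\mu^2U_1^2/f_0$, where $U_j=\int_0^\infty t^j\varphi(\zeta-t)u_r(t)\,dt$. The first term integrates to

$$\mu\int_0^\infty t^2u_r(t)\,\mathbb P(t+Z\le\lambda)\,dt=\mu\int_0^\lambda t^2u_r+O(\mu\lambda^2A)=\kappa\,rT(r)+O(\mu\lambda^2A).$$

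The second has modulus at most $4\mu^2|U_1|^2/\varphi$. We have $|U_1|\le CA\varphi$ for $\zeta<0$ and $|U_1|\le C\lambda A$ on $[0,\lambda]$. Since $\int_0^\lambda\mu/\varphi\le C$, its integral is $O(\mu\lambda^2A^2)$. Altogether,

$$|M_B/\kappa-T|\le\frac{C\eta^{-14}}{\lambda|r|}=\frac{C\eta^{10}}{|r|}\quad\text{on }\mathcal D.$$

For real $r\ge\eta^3$, Cauchy's estimate on the disc of radius $\eta^2r/2$ gives $|M_B'/\kappa-T'|\le C\eta^8r^{-2}\le\eta(1+r)^{-2}$.

Finally let $r\le\eta^3$. Then $|T'|\le\eta^2$ by (3). By (1), $-M_B'$ is at most the integral of $\mathbb E[S^2|Y]^2$ against the output measure of $B$. On $\{Y\le\lambda/2\}$ we have $\mathbb E[S^2|Y]\le e^{\lambda^2/8}\int s^2dB$. On the complement we use Jensen's inequality, and note that either $Z>\lambda/4$ or $S/\lambda>\eta^{-3/2}/4$. Thus

$$-M_B'\le e^{\lambda^2/8}\Big(\int s^2dB\Big)^2+\kappa\lambda^2\eta^{-C}\big(e^{-\lambda^2/32}+e^{-\eta^{-1/2}/8}\big)\le\kappa\eta^2 .$$

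This completes (a). ∎

### Proof of (b)

Let $m(Y)$ and $V(Y)$ be the posterior mean and variance for $B$. Under $Q=B+P$, let $q(Y)$ be the posterior probability that $S<0$. Then

$$\operatorname{Var}(S|Y)\le(1-q)V+q\,\mathbb E\big[(S-m)^2\,\big|\,Y,\,S<0\big],$$

and also $\operatorname{Var}(S|Y)\le\mathbb E[Z^2|Y]/r$. Use the first bound for $Y>y_0$ and the second for $Y\le y_0$. By (1) and convexity of the square, with $Y=\sqrt r\,x+Z$,

$$
M_B'-M_Q'\le\int P(dx)\,\mathbb E\big[(x-m(Y))^4;\,Y>y_0\big]+\frac1{r^2}\int Q(dx)\,\mathbb E[Z^4;\,Y\le y_0]. \tag{11}
$$

The function $m$ is non-negative and non-decreasing, so $0\le m(Y)\le m(Z)$ for $x<0$. Since $B$ has a unit atom at $0$, we have $\mathbb E\,m(Z)^8\le\int s^8dB\le1$.

For $r\le\lambda^3$ take $y_0=-\infty$. Then (11) is at most $C\kappa\lambda^{-100}$. For $r>\lambda^3$ take $y_0=-\sqrt r/2$. By Cauchy–Schwarz, (11) is then at most

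$$C\kappa\lambda^{-100}e^{-r/16}+r^{-2}\big(3|P|+Ce^{-r/16}\big).$$

Both bounds are below $\kappa\eta(1+r)^{-2}$. ∎

### Proof of (c)

Split the integral defining $M_{B+P}$ at $Y=0$. On the negative half-line Lemma 2(i) applies.

On the positive half-line use the variable $\zeta$. The measure $P$ adds $\int(\sqrt r\,x-\zeta)^j\varphi(\zeta-\sqrt r\,x)P(dx)$ to the function $f_j$ of (9). For $\zeta>0$ and $r\in J'_{1/50}$, this term has modulus at most $\varphi(\zeta)/8$ if $j=0$, and at most $C(1+\zeta)^j\varphi(\zeta)$ if $j=1,2$. By (10), the new denominator has modulus at least $\bar f_0/8$. The new integrand is therefore bounded by $C\bar f_2+C(1+\zeta)^2\varphi(\zeta)$, whose integral is at most $C$. ∎

## 6 Exact corrections: Proof of Proposition 3

For $b,\rho>0$ consider the three-point prior

$$G_{b,\rho}=\frac1{1+\rho}\Big(\tfrac12\delta_{-b}+\rho\,\delta_0+\tfrac12\delta_b\Big).$$

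Let $M_{b,\rho}$ be its MMSE and $H(\rho)$ its entropy. We have $M_{b,\rho}\le b^2/(1+\rho)$ and $M_{b,\rho}(r)=b^2M_{1,\rho}(b^2r)$. By the I-MMSE relation, $\int_0^\infty M_{1,\rho}=2H(\rho)$. So, with $d\Pi=\frac{db\,d\rho}{b(1+\rho)}$,

$$
\int_0^\infty M_{b,\rho}(r)\frac{db}b=\frac{H(\rho)}r,\qquad\int M_{b,\rho}(r)\,d\Pi=\frac{c_*}r, \tag{12}
$$

where $c_*=\int_0^\infty H(\rho)\,d\rho/(1+\rho)$ is finite and positive. A multiple of $1/r$ thus corresponds to a constant density with respect to $\Pi$. It can absorb any smaller signed density.

### 6.1 Oscillations from three-point priors

**Lemma 4 (Approximate Fourier modes).** *There are complex densities $\nu_k(b,\rho)$, $k\in\mathbb Z$, supported on $1\le b\le C(1+|k|)^{1/4}$ and bounded by $\beta_k:=e^{C(1+\sqrt{|k|})}$, with the following property. The functions $E_k=\int M_{b,\rho}\,\nu_k\,d\Pi$ are uniformly bounded on $J$, and every $g$ of finite norm can be written on $J$ as*

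$$g=\sum_kc_kE_k,\qquad\sum_k|c_k|e^{|k|^{2/3}}\le C\|g\|.$$

*Proof.* Let $b_0$ be a large constant. Until it is fixed, $c$ and $C$ do not depend on it. Put $b_k^2=b_0^2+\sqrt{|k|}$. For $b\in[b_k,eb_k]$ set

$$z=\frac{b_0^2+2ik}{b^2},\qquad F(X)=X^{-z}\exp\big(-e^{-b^2}X^{-1/4}\big).$$

Then $0<\operatorname{Re}z\le1$ and $|z|\le1+2\sqrt{|k|}$. According to whether $|k|\le b_0^4$ or not,

$$\operatorname{Re}z\ge\frac1{2e^2}\qquad\text{or}\qquad|z|\ge\frac{b_0^2}{e^2}. \tag{13}$$

*Step 1: a signed mixture.* For $|\arg X|\le\pi$ we have $|F''(X)|\le e^{C(|z|+b^2)}(1+|X|)^{-2}$. Cauchy's formula around the negative axis gives, for $X>0$,

$$F''(X)=\int_0^\infty\frac{\nu(\rho)}{\rho+X}\,d\rho,\qquad|\nu(\rho)|\le e^{C(|z|+b^2)}(1+\rho)^{-2}.$$

Moreover $\int\nu=\lim_{X\to\infty}XF''(X)=0$. Let $\phi(t)=t\ln t-t+1$, which lies between $0$ and $(t-1)^2$. Integrating twice from $X=1$,

$$F(X)=F(1)+F'(1)(X-1)+\int_0^\infty(1+\rho)\,\nu(\rho)\,\phi\Big(\frac{\rho+X}{1+\rho}\Big)d\rho .$$

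Take $X=e^{-R/2}\cosh(\sqrt R\,Z)$ with $R=rb^2$, so that $\mathbb EX=1$. Then $(\rho+X)/(1+\rho)$ is the likelihood ratio of the output for the prior $G_{b,\rho}$ against pure noise. The expectation of the $\phi$ term is therefore $rb^2/(2+2\rho)$ minus the mutual information of this channel. Differentiating in $r$ and using $\int\nu=0$,

$$
-2\,\partial_r\,\mathbb EF(X)=\int_0^\infty(1+\rho)\,\nu(\rho)\,M_{b,\rho}(r)\,d\rho. \tag{14}
$$

*Step 2: evaluation.* Put $z_k=b_0^2/2+ik$. Directly from the definition of $F$,

$$\mathbb EF(X)=e^{z_kr}\sqrt{\frac2{\pi R}}\int_0^\infty(\cosh v)^{-z}\,W(v)\,dv,$$

where

$$W(v)=\exp\Big(-\frac{v^2}{2R}-\frac{e^{-b^2+R/8}}{(\cosh v)^{1/4}}\Big).$$

This is holomorphic for $r\in J'_{1/8}$. There $|W(0)-1|\le Ce^{-b^2/2}$ and $|W'(v)|\le Cb^{-2}v\,e^{-cv^2/b^2}$. So the function $V(v)=(W(v)-W(0))\coth v$ vanishes at $0$ and satisfies

$$|V'(v)|\le Cb^{-2}\big[(1+v)e^{-cv^2/b^2}+v^2/\sinh^2v\big].$$

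An integration by parts gives

$$\int_0^\infty(\cosh v)^{-z}W\,dv=W(0)\,\frac{\sqrt\pi\,\Gamma(z/2)}{2\,\Gamma((z+1)/2)}+\frac1z\int_0^\infty(\cosh v)^{-z}V'\,dv.$$

By Stirling's formula, the ratio of Gamma functions has modulus at least $c|z|^{-1/2}$. The last integral is always $O(1)$, and it is $O(b^{-2})$ in the first case of (13). In both cases the second term is $O(1/b_0)$ relative to the first. Hence

$$\mathbb EF(X)=\gamma_{k,b}\,r^{-1/2}e^{z_kr}\big(1+O(1/b_0)\big)\quad\text{on }J'_{1/8},$$

where $\gamma_{k,b}$ does not depend on $r$ and $|\gamma_{k,b}|\ge c\,b^{-1}|z|^{-1/2}$. Since $|z_k|\ge b_0^2/2$, Cauchy's estimate shows that the derivative has the same form on $J'_{1/16}$, with $\gamma_{k,b}$ replaced by $z_k\gamma_{k,b}$.

*Step 3: expansion.* Define $\nu_k=-(1+\rho)^2\nu(\rho)/(2z_k\gamma_{k,b})$ for $b\in[b_k,eb_k]$, and $\nu_k=0$ otherwise. Averaging (14) with respect to $db/b$ gives

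$$E_k=r^{-1/2}e^{b_0^2r/2}\,e^{ikr}(1+e_k),\qquad|e_k|\le C/b_0\ \text{ on }J'_{1/16}.$$

By Lemma 1 we can fix $b_0$ so that $\|e_k\|\le\frac14$ for all $k$. The bounds on $\nu_k$ and $E_k$ follow.

Given $f$ of finite norm, write $f=\sum c_ke^{ikr}$ with $\sum|c_k|e^{|k|^{2/3}}\le2\|f\|$. Then

$$\Big\|f-\sum_kc_ke^{ikr}(1+e_k)\Big\|\le\tfrac12\|f\|.$$

Iterating on the remainder expands $f$ in the functions $e^{ikr}(1+e_k)$, with weighted sum at most $4\|f\|$. Apply this to $f=r^{1/2}e^{-b_0^2r/2}g$. ∎

### 6.2 Reduction to finitely many clusters

The exponents below are not optimised. It only matters that they are fixed.

**Lemma 5 (Finite selection).** *Let $\ell$ be large. Let $\vartheta(b,\rho)$ be real, supported on $1\le b\le\ell$, with $|\vartheta|\le e^{-\ell}/c_*$. Then there are at most $\ell^{56}$ triples $(\xi_j,b_j,\rho_j)$ of positive numbers such that*

$$\Big\|\sum_j\xi_jM_{b_j,\rho_j}-\frac{e^{-\ell}}r-\int M_{b,\rho}\,\vartheta\,d\Pi\Big\|\le\tfrac12e^{-2\ell}.$$

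*Moreover $\sum_j\xi_j\le\ell^{47}e^{-\ell}$, $b_j\le\ell^{19}$, and all atoms of $\xi_jG_{b_j,\rho_j}$ have mass at least $e^{-\ell^{38}}$.*

*Proof.* By (12), the target is the integral of $M_{b,\rho}$ against the positive measure $(e^{-\ell}/c_*+\vartheta)\,d\Pi$. We modify this measure four times. Each modification changes the integral by $o(e^{-2\ell})$ in norm.

First remove the region $|\ln\rho|>\ell^9$. For the constant part of the density, (12) shows that the change is $O(e^{-\ell^9/2})$ times $1/r$. For the part $\vartheta$, Lemmas 1 and 2(ii) give $\|M_{b,\rho}\|\le e^{C\ell^8}(1+\rho)^{-1/2}$. So the change has norm at most $e^{C\ell^8-\ell^9/2}$.

For the remaining $\rho$, Lemma 2(i) bounds $M_{b,\rho}$ by $C$ on $J'_{c\ell^{-9}}$, for every $b$. On $J'$ we have $M_{b,\rho}\le\min(b^2,Ce^{-cb^2})$ by Lemma 3. Lemma 1 then gives

$$\|M_{b,\rho}\|\le e^{C\ell^{36}}\min(b,e^{-cb^2}). \tag{15}$$

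This allows us, secondly, to remove $b\notin[e^{-\ell^{37}},\ell^{19}]$. What remains is a positive measure on a compact set, of mass at most $C\ell^{46}e^{-\ell}$.

Third, apply Carathéodory's theorem. It gives a measure with the same mass and at most $\ell^{56}$ atoms, for which the integral has the same Fourier coefficients for $|k|\le\ell^{55}$. By the last part of Lemma 1, the other coefficients contribute $O(e^{-\ell^{36}})$.

Finally discard the weights $\xi_j<e^{-\ell^{37}}$. This is allowed by (15). ∎

### 6.3 The iteration

Put $\ell_n=\ell+n\ln2$ for $n\ge1$, so that $\sum_ne^{-\ell_n}=e^{-\ell}$. We construct measures $B=Q_0\le Q_1\le\cdots$ and sequences $c^{(n)}$ such that, on $J$,

$$
M_B+\frac{e^{-\ell}}r+g=M_{Q_{n-1}}+\sum_{m\ge n}\frac{e^{-\ell_m}}r+\operatorname{Re}\sum_kc_k^{(n)}E_k, \tag{16}
$$

and

$$
\sum_k|c_k^{(n)}|\beta_k\le\frac{e^{-\ell_n}}{c_*},\qquad\sum_k|c_k^{(n)}|e^{|k|^{2/3}}\le C\Big(\|g\|+\sum_{1\le m<n}e^{-2\ell_m}\Big)\le1. \tag{17}
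$$

Here $C$ is the constant in the expansion of Lemma 4. For $n=1$ we expand $g$ by that lemma, and (17) holds if $c_0$ is small and $\ell_0$ is large.

Given stage $n$, let $\vartheta=\operatorname{Re}\sum_{|k|\le\ell_n^2}c_k^{(n)}\nu_k$. By (17) it satisfies the hypothesis of Lemma 5 with $\ell_n$ in place of $\ell$. Translate the resulting clusters $\xi_jG_{b_j,\rho_j}$ and place them one after another to the left of the support of $Q_{n-1}$, leaving a gap of length $\ell_n^{77}$ before each. This defines $Q_n$.

Consider the interaction term $M_{Q_n}-M_{Q_{n-1}}-\sum_j\xi_jM_{b_j,\rho_j}$. By Lemma 3 it is at most $e^{-c\ell_n^{154}}$ on $J'$. By Proposition 2(c) and Lemma 2(i), it is holomorphic and bounded by $C$ on $J'_\delta$ with $\delta=c\ell_n^{-38}$. Lemma 1 bounds its norm by $\exp(C\ell_n^{152}-c\ell_n^{154})$. Consequently

$$M_{Q_n}=M_{Q_{n-1}}+\frac{e^{-\ell_n}}r+\operatorname{Re}\sum_{|k|\le\ell_n^2}c_k^{(n)}E_k-g_n,\qquad\|g_n\|\le e^{-2\ell_n}.$$

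Let $c^{(n+1)}$ be the sum of $c^{(n)}\mathbf 1_{|k|>\ell_n^2}$ and the coefficients of $g_n$ given by Lemma 4. Then (16) and the second bound in (17) hold at stage $n+1$. The first bound holds because

$$\sum_k|c_k^{(n+1)}|\beta_k\le\sup_{|k|>\ell_n^2}\beta_ke^{-|k|^{2/3}}+Ce^{-2\ell_n}\le e^{-\ell_n^{4/3}/2}+Ce^{-2\ell_n}\le\frac{e^{-\ell_{n+1}}}{c_*}.$$

The measure $Q_n-Q_{n-1}$ has mass at most $\ell_n^{47}e^{-\ell_n}$ and is supported in $[-\ell_n^{135},-1]$. In particular the added mass stays below $\frac18$, as Proposition 2(c) requires. The sum $P=\sum_n(Q_n-Q_{n-1})$ has all moments finite, and $\int(1+x^4)\,dP\le\ell^{600}e^{-\ell}$.

Finally $M_{Q_n}\to M_{B+P}$ by dominated convergence in (7), and the last two terms of (16) tend to zero uniformly on $J$. This proves Proposition 3, and completes the proofs of Theorems 2 and 1. ∎
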